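\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath}
\usepackage{amssymb}
\newtheorem{fact}{Fact}
\newcommand{\mm}[1]{\langle #1\rangle}
\newcommand{\ham}{\mathrm{ham}}

\begin{document}

\title{0-1 matrices that resist clustering:
polynomial lower bounds for linear data structures
in characteristic zero}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{0-1 matrices that resist clustering}
\institute{}
\pagestyle{plain}
\maketitle

\begin{abstract}
If the rows of a 0-1 matrix $A$ are clustered, then any entry of a
product $AB$ can be assembled from a few precomputed values (Jansson,
Kowaluk, Lingas, and Persson, 2025). We consider the general form of
this method, a linear data structure: the centers are arbitrary
vectors, and a row is any short linear combination of centers. A
superlogarithmic lower bound on the query time for an explicit matrix
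with polynomially many rows has been a long-standing goal in this
model, even for linear space.

We prove polynomial lower bounds for every polynomial amount of space,
over all fields of characteristic zero. For every $C\ge 1$, there are
explicit sets of $n$ points in a Hamming space of dimension
$O(\log n)$ for which reporting the total weight in a query ball
requires $n^{1/(64C)}$ probes if $n^C$ cells are available. The bound
also holds for partial-match sums, and for adaptive semialgebraic data
structures with real cells. We further show that query time
proportional to the cluster radius is almost optimal in linear space
for certain explicit matrices. Finally, we obtain explicit 0-1
matrices with $n$ columns and polynomially many rows that are rigid
for rank $n^{1-\epsilon}$ and $n^{1/25}$ changes per row, and explicit
$N\times N$ 0-1 matrices whose linear circuits of a given constant
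depth $\Delta$ need $N^{1+\Omega(1/\Delta^2)}$ wires. All the results
are derived from the recent lower bounds of OpenAI and Vassilevska
Williams on the exponents of matrix multiplication, which we use as a
black box.
\end{abstract}

\section{Introduction}

Similarity between the rows of a 0-1 matrix $A$ can be used to speed
up multiplication by $A$ \cite{AC11,BL01}. Jansson, Kowaluk, Lingas,
and Persson \cite{JKLP25} turned this idea into a data structure. Let
$A$ and $B$ have sizes $m\times n$ and $n\times r$, and suppose that
each row of $A$ is within Hamming distance $\lambda$ of one of $\ell$
centers. They multiply the centers by $B$ in advance. An entry of $AB$
is then obtained from one precomputed value and $O(\lambda)$ entries
of $B$. Only $n+\ell$ distinct values per column of $B$ are involved.

The method works because each row of $A$ is a short linear combination
of vectors from a small dictionary, which consists of the centers and
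the unit vectors. It is natural to allow any dictionary and any
coefficients. The result is known as a \emph{linear data structure}
\cite{DGW19}. It includes the static group model of range searching.
This freedom can be surprisingly useful. For example, Kronecker powers
of square matrices can be written as sums of sparse and low-rank
matrices \cite{Al21,Ki21}, and related cancellations underlie recent
data structures for entries of thin matrix products
\cite{ANV26,AV26,Uz26b}. Which matrices remain hard for every
dictionary?

A dimension count shows that generic matrices do. Very little has been
known for explicit ones. With $s$ cells, the standard lower bound on
the number of probes is $\Omega(\log(m/n)/\log(s/n))$
\cite{DGW19,La12}. For $m=n^{O(1)}$, this is at most logarithmic when
$s=2n$ and constant when $s=n^{1.01}$. Polynomial bounds are classical
if subtraction is forbidden \cite{Ch89}. The closest earlier result
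that we know of is due to Golovnev, Posobin, Regev, and Weinstein
\cite{GPRW20}. They proved a polynomial bound for linear space in the
group model, where a query is restricted to additions and
subtractions. Dvir, Golovnev, and Weinstein \cite{DGW19} and Viola
\cite{Vi19} explained the difficulty of the unrestricted problem by
relating it to matrix rigidity and to circuit lower bounds.

A new source of hardness appeared in 2026. OpenAI showed that the
exponent of matrix multiplication is at most $9/4$ \cite{Op26a}, and
then that it equals $9/4$ \cite{Op26b}. Uzna\'nski \cite{Uz26a}
extended the upper bound to rectangular matrices, and Vassilevska
Williams \cite{VW26} gave the matching lower bound. These lower bounds
concern the number of multiplications needed when both factors are
variable. They do not directly apply to a fixed matrix $A$, since
multiplication by $A$ needs no product of two variables. We show that
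they nevertheless imply strong lower bounds for fixed and very simple
0-1 matrices.

\subsection{Our contributions}

Let $H_q$ be the $2^q\times q$ matrix that lists all 0-1 vectors of
length $q$. Its Kronecker power $H_q^{\otimes L}$ has $n=q^L$ columns,
and its rows are the indicator vectors of the \emph{boxes}
$X_1\times\dots\times X_L\subseteq\{1,\dots,q\}^L$. For fixed $q$, it
has $n^{O(1)}$ rows and each entry is computable in polylogarithmic
time. All our hard matrices are explicit in this sense: they are
Kronecker powers of a fixed 0-1 matrix.

The following results hold over every field of characteristic zero,
with no bound on the coefficients. Each of them relies on the cited
lower bounds for matrix multiplication, stated as
Fact~\ref{fact: omega}.
\begin{enumerate}
\item
For every $C\ge1$ and every sufficiently large constant $q$, a linear
data structure for $H_q^{\otimes L}$ with $n^C$ cells needs at least
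$n^{1/(64C)}$ probes (Theorem~\ref{theo: box}). The same bound follows
for sums over Hamming balls and over subcubes in dimension
$O(\log n)$ (Corollary~\ref{cor: ball}).
\item
For every $\epsilon>0$, there are explicit 0-1 matrices with $n$
columns and $n^{O(1)}$ rows that form one cluster of radius
$\lambda=n^{\Omega(1)}$, for which a linear data structure with $Kn$
cells per column of $B$, where $K\ge 1$, needs
$\lambda^{1-\epsilon}/K^8$ probes (Theorem~\ref{theo: radius}). On
these matrices, the $O(\lambda)$ query time of \cite{JKLP25} is almost
optimal in linear space.
\item
For every $\epsilon\in(0,1)$ and every sufficiently large constant
$q$, the rank of $H_q^{\otimes L}$ cannot be reduced to
$n^{1-\epsilon}$ by changing fewer than $n^{1/25}$ entries in each row
(Theorem~\ref{theo: rigid}). The earlier explicit constructions with
polynomially many rows that we know of withstand
$O(n^{\epsilon}\log n)$ changes per row at this rank; see
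\cite{APY09,Lo09,NR20}.
\item
For every constant $\Delta$, there are explicit $N\times N$ 0-1
matrices whose linear circuits of depth $\Delta$ need
$N^{1+1/(110\Delta^2)}$ wires (Theorem~\ref{theo: circuit}). The
earlier bounds of the form $N^{1+\Omega(1)}$ that we know of restrict
the coefficients, use matrices that are not explicit, or concern
nonlinear maps \cite{KV20,Lo09,Ra10,SS97}.
\end{enumerate}
The first two results extend to nonlinear, adaptive data structures
over the reals whose preprocessing and choice of addresses are
semialgebraic (Lemma~\ref{lem: semi}). They are not lower bounds for
the word RAM or for the cell-probe model with cells of bits.

\subsection{Techniques}

A bilinear algorithm for matrix multiplication begins by evaluating a
list of linear forms in the first factor. We regard these forms as
queries. Suppose that they are short combinations of a few centers.
Grouping the products by center then expresses matrix multiplication
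through a small number of inner products. Asymptotically, a long inner
product is cheaper than the same number of unrelated multiplications.
If the original algorithm is almost optimal, there is no room for this
saving, so its list of forms must be hard.

We make the argument precise with Strassen's asymptotic spectrum
\cite{St88}. Describing a spectral point by its exponents on inner
products goes back to Strassen and is also used in \cite{Op26a}. From
a suitable spectral point we obtain a measure of matrices that is
multiplicative, subadditive, and small on matrices with a small
dictionary. Results 2 and 3 follow by taking a matrix that is almost
extremal for this measure. Result 3 is in the spirit of the reduction
in \cite{DGW19}, which however needs an NP oracle to find the rigid
matrix. For result 4, we store the gates of large fan-in, as in
\cite{Vi19}.

\subsection{Article organization}

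Section~2 defines the models and states the two facts on which we
build. Section~3 introduces the measure and constructs 0-1 matrices on
which it is large. Section~4 proves the lower bounds for queries, and
Section~5 those for rigidity and circuits. Section~6 discusses weaker
assumptions and open problems.

\section{Preliminaries}

We write $[q]$ for $\{1,\dots,q\}$, $I_r$ for the $r\times r$ identity
matrix, and $\ham$ for the Hamming distance. A matrix is
\emph{$t$-sparse} if each of its rows has at most $t$ nonzero entries.

Let $A$ be an $m\times n$ matrix. A \emph{linear data structure for
$A$ with $s$ cells and $t$ probes} is a factorization $A=WV$, where
$V$ has $s$ rows and $W$ is $t$-sparse. Given a vector $b$, it stores
$Vb$ and recovers any entry of $Ab$ from at most $t$ cells. A data
structure for the entries of $AB$, where $B$ has $r$ columns, is one
for $A\otimes I_r$. Thus its cells may mix different columns of $B$.
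By linearity, correctness on all 0-1 matrices $B$ is equivalent to
correctness on all matrices $B$. If every row of $A'$ is a row of $A$,
then a data structure for $A\otimes I_r$ yields one for
$A'\otimes I_r$ with the same $s$ and $t$.

A factorization, a decomposition into a sum, or a circuit involves
finitely many field elements. In characteristic zero, they generate a
field that embeds into $\mathbb{C}$. It therefore suffices to prove
all our lower bounds over $\mathbb{C}$.

A \emph{tensor} is a trilinear form in three sets of variables
$x,y,z$. We write $T\le T'$ if $T$ is obtained from $T'$ by a linear
substitution within each of the three sets.The direct sum and the Kronecker product are denoted by $\oplus$ and
$\otimes$. The \emph{rank} $R(T)$ is the least number of products
$u(x)u'(y)u''(z)$ of linear forms that sum to $T$. The
\emph{asymptotic rank} is
$\widetilde R(T)=\lim_{e\to\infty}R(T^{\otimes e})^{1/e}$. The matrix
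multiplication tensor is
\[
\mm{a,b,c}=\sum_{i\in[a]}\sum_{j\in[b]}\sum_{h\in[c]}x_{ij}y_{jh}z_{hi},
\]
and $\mm{a,b,c}\otimes\mm{a',b',c'}=\mm{aa',bb',cc'}$ up to renaming
of variables. In particular, $\mm{1,1,c}=x\sum_{h\in[c]}y_hz_h$ is an
inner product of length $c$.

For rational $k>0$, let $\omega(k)$ be the exponent of multiplying an
$N\times N$ matrix by an $N\times N^k$ matrix. Equivalently,
$\widetilde R(\mm{N,N,N^k})=N^{\omega(k)}$ whenever $N$ and $N^k$ are
positive integers \cite{BCS97,LR83}.

A \emph{spectral point} is a map $F$ from tensors to nonnegative reals
such that $F(xyz)=1$,
\[
F(T\oplus T')=F(T)+F(T'),\qquad F(T\otimes T')=F(T)F(T'),
\]
and $F(T)\le F(T')$ whenever $T\le T'$.

\begin{fact}\cite{St88}\label{fact: dual}
For every nonzero tensor $T$, the maximum of $F(T)$ over all spectral
points $F$ is attained and equals $\widetilde R(T)$.
\end{fact}

\begin{fact}\cite{Op26a,Op26b,Uz26a,VW26}\label{fact: omega}
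Over $\mathbb{C}$, we have $\omega(k)=k+1+\frac1{4k}$ for all
$k\ge\frac12$.
\end{fact}

The lower bound in Fact~\ref{fact: omega} is from the recent
manuscripts \cite{Op26b} (for $k=1$) and \cite{VW26} (in general). We
take its statement from \cite[Eq.~(1)]{Uz26b} and do not reprove it.

For a rational $k>1/2$, we shall use the abbreviations
\[
w=\frac{\omega(k)}2=\frac{(2k+1)^2}{8k},
\qquad
\theta=\omega'(k)=1-\frac1{4k^2}.
\]
Note that $w>1$, $0<\theta<1$, and $\theta/(1-\theta)=4k^2-1$.

\section{A measure of resistance to clustering}

In this section, we fix a rational $k>1/2$. We first select a spectral
point that assigns the full cost to one shape of matrix multiplication
and a sublinear cost to inner products.

\begin{lemma}\label{lem: point}
There is a spectral point $F$ such that $F(\mm{1,1,c})=c^{\theta}$ for
all $c\ge1$, and $F(\mm{N,N,N^k})=N^{2w}$ whenever $N$ and $N^k$ are
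positive integers.
\end{lemma}
\begin{proof}
Choose an integer $N_0\ge2$ such that $N_0^k$ is an integer. By
Fact~\ref{fact: dual}, some spectral point $F$ takes the value
$N_0^{\omega(k)}$ on $\mm{N_0,N_0,N_0^k}$.

The functions $a\mapsto F(\mm{a,a,1})$ and $c\mapsto F(\mm{1,1,c})$
are nondecreasing and completely multiplicative, and they equal $1$ at
$1$. Such a function $f$ is a power. Indeed, if $2^j\le c^e<2^{j+1}$
then $f(2)^j\le f(c)^e\le f(2)^{j+1}$, and letting $e$ grow gives
$f(c)=c^{\log_2f(2)}$. Hence there are reals $\pi,\vartheta$ with
$F(\mm{a,a,c})=a^{\pi}c^{\vartheta}$ for all $a,c$.

By Fact~\ref{fact: dual} again,
\begin{equation}\label{eq: line}
\pi+k'\vartheta\le\omega(k')
\quad\mbox{for all rational $k'>0$, with equality for $k'=k$.}
\end{equation}
By Fact~\ref{fact: omega}, $\omega$ is differentiable at $k$. Letting
$k'$ approach $k$ from either side gives
$\vartheta=\omega'(k)=\theta$.
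\qed
\end{proof}

Fix such a point $F$. With an $m\times n$ complex matrix $U$, we
associate a tensor and a number:
\[
T_U=\sum_{i\in[m]}\Bigl(\sum_{j\in[n]}U_{ij}x_j\Bigr)y_iz_i,
\qquad
\Phi(U)=\frac{F(T_U)}{m^{\theta}}.
\]
Appending zero columns to $U$ does not change $\Phi(U)$.

\begin{lemma}\label{lem: phi}
The measure $\Phi$ has the following properties.
\begin{enumerate}
\item[(a)]
$\Phi(U\otimes U')=\Phi(U)\Phi(U')$, and $\Phi(I_r)=r^{1-\theta}$.
\item[(b)]
$\Phi(U+U')\le\Phi(U)+\Phi(U')$.
\item[(c)]
$\Phi(WV)\le\Phi(W)$.
\item[(d)]
If $W$ is $t$-sparse and has $s$ columns, then
$\Phi(W)\le s^{1-\theta}t^{\theta}$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (a), note that $T_{U\otimes U'}=T_U\otimes T_{U'}$, that the
numbers of rows multiply, and that $T_{I_r}$ is a direct sum of $r$
copies of $xyz$. Identifying corresponding variables shows that
$T_{U+U'}\le T_U\oplus T_{U'}$, which gives (b). Substituting $Vx$ for
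$x$ shows that $T_{WV}\le T_W$, which gives (c).

For (d), let $W$ have $m$ rows, and let $d_j$ be the number of nonzero
entries in its $j$-th column. Then $\sum_jd_j\le mt$. Grouping the
terms by column gives
\[
T_W=\sum_{j\in[s]}x_j\sum_{i:\,W_{ij}\ne0}(W_{ij}y_i)z_i
\ \le\ \bigoplus_{j:\,d_j>0}\mm{1,1,d_j}.
\]
By Lemma~\ref{lem: point} and the concavity of $d\mapsto d^{\theta}$,
we have $F(T_W)\le\sum_jd_j^{\theta}\le s(mt/s)^{\theta}$. Division by
$m^{\theta}$ completes the proof.
\qed
\end{proof}

\begin{lemma}\label{lem: ds}
If $A\otimes I_r$ has a linear data structure with $s$ cells and $t$
probes, then $(s/r)\,t^{4k^2-1}\ge\Phi(A)^{1/(1-\theta)}$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem: phi}(a), (c), and (d),
$\Phi(A)r^{1-\theta}\le s^{1-\theta}t^{\theta}$. Raise both sides to
the power $1/(1-\theta)$.
\qed
\end{proof}

Next, we pass from complex matrices to 0-1 matrices. Let $U$ be a
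nonzero $m\times n$ matrix, and let $c_1,\dots,c_g$ be the distinct
nonzero entries of $U^{\otimes e}$. Write
$U^{\otimes e}=\sum_{a\in[g]}c_aE_a$, where the 0-1 matrix $E_a$ marks
the positions of $c_a$. Let $U^{[e]}$ be the matrix obtained by
stacking $E_1,\dots,E_g$ on top of each other.

\begin{lemma}\label{lem: level}
The 0-1 matrix $U^{[e]}$ has $gm^e$ rows and $n^e$ columns, where
$g\le(e+1)^{mn}$, and $\Phi(U^{[e]})\ge\Phi(U)^e/g$. If $U$ is
$h$-sparse, then $U^{[e]}$ is $h^e$-sparse.
\end{lemma}
\begin{proof}
An entry of $U^{\otimes e}$ is a product of $e$ entries of $U$. Its
value is determined by how often each of the $mn$ positions is used,
which bounds $g$. Index the rows of $U^{[e]}$ by pairs $(a,i)$. The
substitution $y_{(a,i)}=c_ay_i$, $z_{(a,i)}=z_i$ turns $T_{U^{[e]}}$
into $T_{U^{\otimes e}}$. Therefore
$\Phi(U^{[e]})\ge F(T_U)^e/(gm^e)^{\theta}\ge\Phi(U)^e/g$. The last
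claim holds because the support of each $E_a$ is contained in that of
$U^{\otimes e}$.
\qed
\end{proof}

\begin{lemma}\label{lem: allq}
Let $a\ge0$, and suppose that some complex matrix $U$ with $n\ge2$
columns has $\Phi(U)>n^a$. Then, for every sufficiently large $q$,
there is a 0-1 matrix $A_0$ with $q$ columns and $\Phi(A_0)\ge q^a$.
\end{lemma}
\begin{proof}
Put $e=\lfloor\log_nq\rfloor$, and pad $U^{[e]}$ with zero columns
until it has $q$ columns. The ratio $\Phi(U)^e/n^{ea}$ grows
exponentially in $e$, whereas $g$ grows polynomially. Hence
$\Phi(U)^e/g\ge n^{(e+1)a}\ge q^a$ for large $q$.
\qed
\end{proof}

The following procedure produces a 0-1 matrix of large measure. Its
running time depends only on its two parameters.

\bigskip
\noindent
\fbox{\parbox{0.95\textwidth}{
\smallskip
{\bf procedure} $HARD$-$BASE(k,\eta)$
\par\smallskip\noindent
{\em Input:} Rational numbers $k>1/2$ and $\eta>0$.
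\par\smallskip\noindent
{\em Output:} A 0-1 matrix $A_0$.
\begin{enumerate}
\item
By exhaustive search, find $N\ge2$ with $N^k$ an integer, and an
identity
\[
\mm{N,N,N^k}=\sum_{i\in[R]}u_i(x)u'_i(y)u''_i(z)
\]
with algebraic coefficients and $R\le N^{2w+\eta}$.
\item
Let $U$ be the $R\times N^2$ matrix whose $i$-th row holds the
coefficients of $u_i$.
\item
Choose $e\ge1$ with $(e+1)^{RN^2}\le N^{e\eta}$, and return $U^{[e]}$.
\end{enumerate}
}}
\bigskip

\begin{lemma}\label{lem: base}
$HARD$-$BASE(k,\eta)$ returns a 0-1 matrix $A_0$ with $q\ge2$ columns
and between $q^w$ and $q^{w+\eta}$ rows, such that
$\Phi(A_0)\ge q^{(1-\theta)w-\eta}$.
\end{lemma}
\begin{proof}
An identity as in Step~1 exists over $\mathbb{C}$ by the definition of
$\omega(k)$, and hence over the algebraic numbers by the
Nullstellensatz. Thus the search terminates. Put $n=N^2$, so that
$n^w\le R\le n^{w+\eta/2}$.

Substituting $u'_i(y)$ for $y_i$ and $u''_i(z)$ for $z_i$ shows that
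$\mm{N,N,N^k}\le T_U$. By Lemma~\ref{lem: point}, $F(T_U)\ge n^w$, and
so
\[
\Phi(U)\ge n^w/R^{\theta}\ge n^{(1-\theta)w-\eta/2}.
\]
The output has $q=n^e$ columns, and Step~3 ensures that
$1\le g\le q^{\eta/2}$. The claims now follow from
Lemma~\ref{lem: level}.
\qed
\end{proof}

\section{Lower bounds for answering single-entry queries}

We begin with a trade-off that gives a polynomial bound almost up to
the space needed for storing all the answers.

\begin{theorem}\label{theo: trade}
Let $k>1/2$ be rational, $w=(2k+1)^2/(8k)$, and $\epsilon>0$. There is
a 0-1 matrix $A_0$ with at least two columns such that the following
holds for all $L,r\ge1$. The matrix $A=A_0^{\otimes L}$ has size
$m\times n$ with $n^w\le m\le n^{w+\epsilon}$, and in characteristic
zero, every linear data structure for $A\otimes I_r$ with $s$ cells
and $t$ probes satisfies
\[
(s/r)\;t^{4k^2-1}\ \ge\ n^{w-\epsilon}.
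\]
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem: base} with a positive rational
$\eta\le(1-\theta)\epsilon$. By Lemma~\ref{lem: phi}(a),
$\Phi(A)\ge n^{(1-\theta)(w-\epsilon)}$. Now use Lemma~\ref{lem: ds}.
\qed
\end{proof}

For example, $k=1$ and $r=1$ give about $n^{9/8}$ queries and the
bound $st^3\ge n^{9/8-\epsilon}$. Larger values of $k$ cover larger
space. Moreover, the base matrix can be replaced by $H_q$, which makes
no reference to algorithms for matrix multiplication.

\begin{theorem}\label{theo: box}
For every $C\ge1$, there is $q_0$ such that the following holds for
all $q\ge q_0$ and $L,r\ge1$, with $n=q^L$. In characteristic zero,
every linear data structure for $H_q^{\otimes L}\otimes I_r$ with at
most $n^Cr$ cells needs at least $n^{1/(64C)}$ probes.
\end{theorem}
\begin{proof}
Take $k=\lfloor4C\rfloor$, so that $C\le(k+1)/4$. Since $w>(k+1)/2$,
Lemma~\ref{lem: base} with a small $\eta$ provides a matrix that
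satisfies the hypothesis of Lemma~\ref{lem: allq} for
$a=(1-\theta)(k+1)/2$. So, for every large $q$, there is a 0-1 matrix
$A_0$ with $q$ columns and $\Phi(A_0)\ge q^a$.

Each row of $A_0$ is a row of $H_q$. Hence each row of
$A_0^{\otimes L}$ is a row of $H_q^{\otimes L}$, and the given data
structure yields one for $A_0^{\otimes L}\otimes I_r$. If it makes $t$
probes, then Lemma~\ref{lem: ds} gives
$n^Ct^{4k^2-1}\ge n^{(k+1)/2}$. Consequently,
\[
\log_nt\ \ge\ \frac{k+1}{4(4k^2-1)}\ \ge\ \frac1{16k}\ \ge\ \frac1{64C}.
\]
\qed
\end{proof}

We now remove the restriction to linear operations by a standard
linearization argument. A \emph{semialgebraic data structure} for a
real $m\times n$ matrix $A$ stores $P(b)$, where
$P:\mathbb{R}^n\to\mathbb{R}^s$ is any semialgebraic map. The $i$-th
query reads at most $t$ cells, and each address is a semialgebraic
function of the values read so far. The answer is an arbitrary
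function of the values read, and it must equal $(Ab)_i$ for every
$b\in\mathbb{R}^n$. This model allows real arithmetic, comparisons,
and pointers that depend on the data, and it charges only for cells
and probes.

\begin{lemma}\label{lem: semi}
If $A$ has a semialgebraic data structure with $s$ cells and $t$
probes, then it has a linear one over $\mathbb{R}$ with $s$ cells and
$t$ probes.
\end{lemma}
\begin{proof}
Partition $\mathbb{R}^n$ according to the addresses read by all $m$
queries. The parts are semialgebraic and finite in number, so one of
them has nonempty interior. A semialgebraic map is continuously
differentiable outside a set of smaller dimension \cite{BCR98}. Hence
there is a nonempty open set $O$ on which $P$ is continuously
differentiable and each query $i$ reads a fixed set $J_i$ of cells.

Let $P_i$ consist of the coordinates of $P$ in $J_i$. The Jacobian of
$P_i$ attains its maximum rank on a nonempty open subset of $O$. By
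shrinking $O$ once for each $i$, we may assume that all these ranks
are constant on $O$.

Fix $b\in O$. By the constant rank theorem, the level set of $P_i$
through $b$ is locally a manifold whose tangent space at $b$ is the
kernel of the Jacobian of $P_i$. The $i$-th answer is constant on this
manifold. So the $i$-th row of $A$ vanishes on the kernel, which means
that it lies in the span of the gradients at $b$ of the cells in
$J_i$. Thus $A=WV$, where $V$ is the Jacobian of $P$ at $b$ and $W$ is
$t$-sparse.
\qed
\end{proof}

\begin{corollary}\label{cor: ball}
For every $C\ge1$ and infinitely many $n$, there is an explicit set of
$n$ points in $\{0,1\}^d$, where $d=O_C(\log n)$, with the following
property. Consider a data structure that is linear in characteristic
zero or semialgebraic, and that stores arbitrary weights of these
points in $n^C$ cells. If it reports the total weight in any query
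Hamming ball, then it needs at least $n^{1/(64C)}$ probes. The same
holds if the queries are subcubes, i.e., partial-match patterns.
\end{corollary}
\begin{proof}
Take $q$ from Theorem~\ref{theo: box}, and put $n=q^L$ and $d=qL$.
Represent $x\in[q]^L$ by the point $p_x$ whose $j$-th block of $q$
coordinates is the $x_j$-th unit vector. For a nonempty box
$X_1\times\dots\times X_L$, let $c$ be the concatenation of the
indicator vectors of $X_1,\dots,X_L$, and let $|c|$ be its number of
ones. Then
\[
\ham(p_x,c)=|c|+L-2\,\bigl|\{j: x_j\in X_j\}\bigr|.
\]
So the ball of radius $|c|-L$ around $c$ contains $p_x$ if and only if
$x$ lies in the box. The same is true of the subcube that fixes to $0$
all coordinates in which $c$ is $0$. Empty boxes need no probes. The
claim follows from Theorem~\ref{theo: box} and Lemma~\ref{lem: semi}.
\qed
\end{proof}

We return to clustered matrices. Let $H_{q,h}$ consist of the rows of
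$H_q$ with at most $h$ ones. All rows of $H_{q,h}^{\otimes L}$ are
within distance $\lambda=h^L$ of the zero vector. Thus the method of
\cite{JKLP25} answers a query with $O(\lambda)$ probes into $O(n)$
cells per column of $B$. For suitable $q$ and $h$, no linear data
structure of comparable size does much better.

\begin{theorem}\label{theo: radius}
For every $\epsilon\in(0,1)$, there are integers $q\ge h\ge2$ such
that the following holds for all $L,r,K\ge1$, with $n=q^L$ and
$\lambda=h^L$. In characteristic zero, every linear data structure for
$H_{q,h}^{\otimes L}\otimes I_r$ with at most $Knr$ cells needs at
least $\lambda^{1-\epsilon}/K^8$ probes.
\end{theorem}
\begin{proof}
Take $k=1$, so that $\theta=3/4$ and $(1-\theta)w=9/32$. Define
\[
\sigma=\sup\ \log_{h_0}\bigl(\Phi(U)/n_0^{1/4}\bigr),
\]
where the supremum ranges over all integers $n_0\ge h_0\ge2$ and all
nonzero $h_0$-sparse complex matrices $U$ with $n_0$ columns.
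Lemma~\ref{lem: phi}(d) gives $\sigma\le3/4$. Lemma~\ref{lem: base},
used with $h_0=n_0$ and $\eta\to0$, gives $\sigma\ge9/32-1/4=1/32$.

Every $t$-sparse matrix $W$ with $s$ columns, where $s$ and $t$ are
positive integers, satisfies
\begin{equation}\label{eq: sigma}
\Phi(W)\le s^{1/4}t^{\sigma}.
\end{equation}
If $\min\{s,t\}\ge2$, this follows from the definition of $\sigma$
with $h_0=\min\{s,t\}$. Otherwise, $W$ is $1$-sparse and
Lemma~\ref{lem: phi}(d) applies.

Choose $n_0$, $h_0$, and $U$ with
$\Phi(U)>n_0^{1/4}h_0^{\sigma(1-\epsilon)}$. For a large $e$, put
$q=n_0^e$, $h=h_0^e$, and $A_0=U^{[e]}$. By Lemma~\ref{lem: level},
all rows of $A_0$ are rows of $H_{q,h}$, and
$\Phi(A_0)\ge q^{1/4}h^{\sigma(1-\epsilon)}$. A data structure as in
the statement, with $t$ probes, gives a factorization
$A_0^{\otimes L}\otimes I_r=WV$. By Lemma~\ref{lem: phi}(a), (c), and
(\ref{eq: sigma}),
\[
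(nr)^{1/4}\lambda^{\sigma(1-\epsilon)}
\ \le\ \Phi(W)\ \le\ (Knr)^{1/4}t^{\sigma}.
\]
Hence $t\ge\lambda^{1-\epsilon}K^{-1/(4\sigma)}
\ge\lambda^{1-\epsilon}K^{-8}$.
\qed
\end{proof}

\section{Rigid 0-1 matrices and circuits of bounded depth}

A second way to generalize clustering is to allow infinitely many
centers, provided that they all lie in a subspace of small dimension.
The rows of $H_q^{\otimes L}$ resist this as well.

\begin{theorem}\label{theo: rigid}
For every $\epsilon\in(0,1)$, there is $q_0$ such that the following
holds for all $q\ge q_0$ and $L\ge1$, with $n=q^L$. If
$H_q^{\otimes L}=P+Q$ over a field of characteristic zero and $P$ has
rank at most $n^{1-\epsilon}$, then some row of $Q$ has at least
$n^{1/25}$ nonzero entries.
\end{theorem}
\begin{proof}
Take $k=1$. Let $\kappa$ be the supremum of $\log_{n_0}\Phi(U)$ over
all $n_0\ge2$ and all nonzero complex matrices $U$ with $n_0$ columns.
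Lemmata~\ref{lem: phi}(d) and~\ref{lem: base} give
$9/32\le\kappa\le1$. Every matrix $W$ with $\rho\ge1$ columns has
$\Phi(W)\le\rho^{\kappa}$; for $\rho=1$, this is
Lemma~\ref{lem: phi}(d). A matrix of rank $\rho$ factors as $WV$ with
such a $W$. So, by Lemma~\ref{lem: phi}(c), its measure is at most
$\rho^{\kappa}$ too.

Put $\eta=\min\{\kappa\epsilon/2,\,1/1600\}$. By
Lemma~\ref{lem: allq}, for every large $q$ there is a 0-1 matrix $A_0$
with $q$ columns and $\Phi(A_0)\ge q^{\kappa-\eta}$. We may also
assume that $q^{\eta}\ge2$.

Suppose that $Q$ is $t$-sparse. The rows of $A_0^{\otimes L}$ are rows
of $H_q^{\otimes L}$, so $A_0^{\otimes L}$ is also the sum of a matrix
of rank at most $n^{1-\epsilon}$ and a $t$-sparse matrix. By
Lemma~\ref{lem: phi},
\[
n^{\kappa-\eta}\ \le\ \Phi(A_0^{\otimes L})
\ \le\ n^{\kappa(1-\epsilon)}+n^{1/4}t^{3/4}
\ \le\ n^{\kappa-2\eta}+n^{1/4}t^{3/4}.
\]
The left-hand side is at least $2n^{\kappa-2\eta}$. Therefore
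$t^{3/4}\ge n^{\kappa-1/4-2\eta}\ge n^{1/32-1/800}=n^{3/100}$, that
is, $t\ge n^{1/25}$.
\qed
\end{proof}

Finally, we consider computing all entries of $Ab$ at once. In a
\emph{linear circuit}, each gate computes a linear combination of any
number of inputs and earlier gates. The \emph{size} is the number of
wires. The \emph{depth} is the largest number of wires on a directed
path.

\begin{theorem}\label{theo: circuit}
For every integer $\Delta\ge1$, there is a square 0-1 matrix $M$ of
order at least $2$ such that the following holds for all sufficiently
large $L$. In characteristic zero, every linear circuit of depth at
most $\Delta$ for the $N\times N$ matrix $M^{\otimes L}$ has size at
least $N^{1+1/(110\Delta^2)}$.
\end{theorem}
\begin{proof}
Put $u=1/(4\Delta)$, $k=(1+u)/2$, and $\nu=4k^2-1=u(2+u)$. Then
$w=1+u^2/(4(1+u))$. Since $u\le1/4$,
\[
\frac1{80\Delta^2}\le w-1\le\frac1{80},
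\qquad
\frac12\le\Delta\nu=\frac{2+u}4\le\frac9{16}.
\]
Thus $\beta=1+(w-1)/(\Delta\nu)$ satisfies
$\beta-w\ge\frac79(w-1)$, and so $\beta/w\ge1+7/(729\Delta^2)$. As
$7/729>1/110$, we can choose $\epsilon\in(0,w-1)$ with
\begin{equation}\label{eq: beta}
\frac{\beta-2\epsilon}{w+\epsilon}>1+\frac1{110\Delta^2}.
\end{equation}
Take $A_0$ from Theorem~\ref{theo: trade} for this $k$ and $\epsilon$.
It has more rows than columns. Let $M$ be $A_0$ padded with zero
columns to a square. Then $A=A_0^{\otimes L}$ has $N\le n^{w+\epsilon}$
rows and $n$ columns. A circuit for $M^{\otimes L}$ becomes one for
$A$ when the extra inputs are set to zero.

Let this circuit have $Z$ wires, and put $f=\max\{1,Z/n\}$. At most
$n$ gates have fan-in greater than $f$. Store their values together
with the $n$ inputs. By induction on $d$, each gate at depth $d$ is a
linear combination of at most $f^d$ stored values. This gives a linear
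data structure for $A$ with at most $2n$ cells and at most
$f^{\Delta}$ probes. By Theorem~\ref{theo: trade},
$2nf^{\Delta\nu}\ge n^{w-\epsilon}$. For large $n$, this forces $f>1$,
and hence
\[
Z=fn\ \ge\ n\,\bigl(n^{w-1-\epsilon}/2\bigr)^{1/(\Delta\nu)}
\ \ge\ \tfrac14\,n^{\beta-2\epsilon}.
\]
The theorem follows from $N\le n^{w+\epsilon}$ and the strict
inequality (\ref{eq: beta}).
\qed
\end{proof}

For comparison, the Kronecker powers of any fixed square matrix have
linear circuits of depth $\Delta$ and size $O(N^{1+1/\Delta})$; see
\cite{Al21}.

\section{Potential extensions}

The exact values in Fact~\ref{fact: omega} determine our exponents,
but a polynomial bound for boxes needs less. The next statement does
not use Fact~\ref{fact: omega}, and it applies to every field. Here
$\omega(k)$ is taken over the field in question.

\begin{proposition}\label{prop: weak}
Fix a field, a rational $k>0$ with $\omega(k)>k+1$, and
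$C<\omega(k)/2$. There is $\delta>0$ such that, for all large $q$ and
all $L\ge1$, every linear data structure for $H_q^{\otimes L}$ over
this field with $n^C$ cells needs $n^{\delta}$ probes, where $n=q^L$.
\end{proposition}
\begin{proof}
Fact~\ref{fact: dual} holds over every field, so we obtain $\pi$ and
$\vartheta$ satisfying (\ref{eq: line}) as before. Since
$1\le F(\mm{1,1,c})\le c$, we have $0\le\vartheta\le1$. Lotti and
Romani \cite{LR83} showed that $\inf_{k'}(\omega(k')-k')=1$. If
$\vartheta=1$, then (\ref{eq: line}) would give $\pi\le1$ and
$\omega(k)\le k+1$. Hence $\vartheta<1$.

Put $\theta=\vartheta$ and $w=\omega(k)/2$, and take the identity in
Step~1 of $HARD$-$BASE$ over the given field. The proofs of
Lemmata~\ref{lem: phi}, \ref{lem: level}, and~\ref{lem: allq}, and of
the bound on $\Phi$ in Lemma~\ref{lem: base}, are unchanged. Fix a
positive $C'$ with $C<C'<w$. As in Theorem~\ref{theo: box}, a data
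structure with $t$ probes satisfies
$n^{C(1-\theta)}t^{\theta}\ge n^{C'(1-\theta)}$ when $q$ is large. So
$\delta=(1-\theta)(C'-C)$ works.
\qed
\end{proof}

In particular, over any field on which the exponent of square matrix
multiplication exceeds $2$, boxes need polynomially many probes for
some polynomially superlinear space.

Several questions remain. We would expect $n^{1-\epsilon}$ probes to
be necessary in Theorem~\ref{theo: box} when $q$ is large in terms of
$C$ and $\epsilon$, but our exponent decreases with $C$. We have no
useful estimate of the constants $q$. In Theorems~\ref{theo: radius}
and~\ref{theo: rigid}, they come from a supremum, and the proofs give
no way of computing them. Theorem~\ref{theo: rigid} concerns tall
matrices and rank $n^{1-\epsilon}$, so it does not reach the
parameters needed for lower bounds on circuits of logarithmic depth.
Kronecker powers of a fixed square matrix cannot reach those
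parameters \cite{Al21}. It would also be interesting to transfer the
bounds to halfspace range searching in constant dimension.

\end{document}
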